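\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Minimax Excess Risk of a Neural Network Based Choice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Cai, Li and Talluri (2023) bound the excess risk of their neural choice model by a quantity of order $n/\sqrt m$, up to a logarithm, for $n$ products and $m$ transactions. Known contraction inequalities reduce this to $\sqrt{n/m}$. We show that the exponent $1/2$ can be improved when assortments contain at most $K$ products, and we find the optimal exponent for every fixed $K$ and every fixed depth $L$. Up to logarithms the rate is $(n/m)^\beta$. For networks of unrestricted width, $\beta=2/3$ with one layer, $\beta=K/(2K-1)$ with two, and an explicit formula gives $\beta>1/2$ at every depth. For two or more layers of width $n$, $\beta=\min\{2/3,(K+1)/(2K)\}$. Maximum likelihood attains these rates when the approximation error is small, and a mixture of two networks attains them whatever the true choice model is. The matching lower bounds hold for all estimators when $m$ is between the orders $n$ and $n^3$. Without a limit on assortment size, we show that the exponent $1/2$ is optimal.
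\end{abstract}

\section{Introduction}

How many transactions does a seller need before a neural network predicts choices reliably? Does the answer depend on how many products a customer sees at once, or on the depth of the network? \citet{wang} introduce the Gated-Assort-Net (GAsN), a network that maps an assortment to choice probabilities, and give a first answer. Consider $L$ layers with row norms at most $\bar W$, biases at most $\bar b$ and loss at most $C_0$. Their Theorem~1 states that, with probability $1-\delta$, the maximum likelihood estimator has excess risk at most
\begin{equation}\label{eq:old}
\frac{4n}{\sqrt m}\left(\bar b\,\frac{(2\bar W)^L-1}{2\bar W-1}+(2\bar W)^L\sqrt{2\log(2n)}\right)+5C_0\sqrt{\frac{2\log(8/\delta)}{m}} .
\end{equation}

This bound treats the input as an arbitrary binary vector. In many applications the catalog is large, but a page or a shelf shows only a few products, so the input is sparse. Exploiting this raises two difficulties. The network is not sparse, and it may have far more parameters than there are observations. Moreover, each nonlinear layer creates new interactions among the offered products, and these have to be followed through the network.

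This paper makes three contributions.
\begin{enumerate}
\item For assortments of size at most $K$, we replace the order $n/\sqrt m$ in \eqref{eq:old} by $(n/m)^\beta$ with an explicit $\beta>1/2$, up to logarithms (Theorem~\ref{thm:upper}). For maximum likelihood there are further terms that vanish with the approximation error. A second fitting step removes them.
\item We prove that $\beta$ is optimal for every $K$ and $L$, both for unrestricted widths and for the width $n$ that \citet{wang} use by default (Theorem~\ref{thm:lower}).
\item For assortments of arbitrary size, we give a bound that improves on \eqref{eq:old}, and a lower bound that matches it up to a constant for fixed depth and norms (Proposition~\ref{prop:dense}).
\end{enumerate}

\section{Literature Review}

\subsection{Generalization of Norm-Bounded Networks}

\noindent\textbf{Rademacher complexity:} The proof of \eqref{eq:old} peels off one layer at a time and uses the vector contraction inequality of \citet{maurer}. \citet{golowich} reduce the factor $2^L$ in such arguments to $\sqrt L$, and the inequality of \citet{foster} reduces the factor $n$ to $\sqrt n$ times logarithms. Together they give the order $\sqrt{n/m}$ up to logarithms, which is the best width-free bound for the GAsN that we can extract from the literature. The later bounds of \citet{sellke} and \citet{shamir} concern Frobenius and operator norms and do not decay faster than $m^{-1/2}$.

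\noindent\textbf{Metric entropy:} For deep networks with $\ell_1$ constraints, \citet{barron} and \citet{nakhleh} bound the entropy at scale $\eta$ by roughly $\eta^{-2}$, which again leads to $m^{-1/2}$. Smaller exponents are known for shallow networks \citep{siegel}, but they tend to $2$ as the input dimension grows, and here that dimension is $n$. The exponents we find are below $2$ and do not depend on $n$.

\noindent\textbf{Fast rates:} Optimistic bounds \citep{srebro} need a small optimal risk, whereas the risk of a choice model is at least the conditional entropy of the choice. Counting parameters at width $n$ gives at best $n^2/m$, which exceeds $\sqrt{n/m}$ when $m<n^3$. To pass from entropy to risk we use localized chaining \citep{birge} and the star estimator of \citet{audibert}, in the spirit of the analyses by \citet{liang} and \citet{vijaykumar}.

\subsection{Choice Models with Assortment Effects}

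\citet{batsell} and \citet{seshadri} expand a product's utility into interactions with subsets of the assortment, and obtain estimable models by truncating the expansion. We use the same expansion as a tool of proof and keep all of its terms. \citet{aouad} bound the generalization error of a different architecture, designed for random utility models.

\section{Problem Setup}

We identify an assortment $S\subseteq\{1,\dots,n\}$ with its indicator vector. The GAsN sets $z_0=S$ and
\[
z_l=(W_lz_{l-1}+b_l)^+\in\R^{n_l}\quad(l=1,\dots,L),\qquad
g_i(S;\theta)=\frac{\exp(z_{L,i})}{\sum_{j\in S}\exp(z_{L,j})}\quad(i\in S),
\]
where $n_0=n_L=n$. The parameter $\theta$ ranges over the set $\Theta$ on which each row of each $W_l$ has $\ell_1$ norm at most $\bar W>0$, and $\|b_l\|_\infty\le\bar b$. Put
\[
A=\bar W^L,\qquad B=A+\bar b\sum_{j=0}^{L-1}\bar W^j ,
\]
so that all outputs $z_{L,i}$ lie in $[0,B]$.

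The data $(i_k,S_k)$, $k=1,\dots,m$, are i.i.d.\ from a distribution $\mathcal P$ under which $i\in S$ and $|S|\le K$, where $2\le K\le n$. A no-purchase option counts as a product. A choice model $g$ has risk $R(g)=\E[-\log g_i(S)]$, and we write $R(\theta)$ for the risk of $g(\cdot;\theta)$. Let $\theta^*$ and $\hat\theta$ minimize the risk and the empirical risk over $\Theta$. The \emph{approximation error} is
\[
\alpha=\E\big[\KL(\mathcal P_S,g(S;\theta^*))\big],
\]
where $\mathcal P_S$ is the true choice distribution given $S$. Comparison with $\theta=0$ gives $\alpha\le\log K$.

We also consider the \emph{two-network estimator} $\tilde g$, which minimizes the empirical risk over
\begin{equation}\label{eq:star}
\big\{(1-\lambda)\,g(\cdot;\hat\theta)+\lambda\,g(\cdot;\theta):\ \lambda\in[0,1/2],\ \theta\in\Theta\big\}.
\end{equation}

\section{Theoretical Analysis}

\subsection{Upper Bound}

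The rates are governed by a number $M$, which we define in two settings:
\begin{align}
\text{unrestricted widths:}\quad&M=\max\Big\{\prod_{l=1}^{L-1}\Big(1+\frac{k_l}2\Big):\ k_l\in\mathbb Z_{\ge0},\ \sum_{l}k_l\le K-2\Big\};\label{eq:wide}\\
\text{default width ($L\ge2$, all $n_l=n$):}\quad&M=\max\{1,(K+1)/4\}.\label{eq:default}
\end{align}
For $L=1$ the product in \eqref{eq:wide} is empty and $M=1$. In either setting let
\[
p=2-\frac1M,\qquad \beta=\frac2{2+p}=\frac{2M}{4M-1},\qquad
\tau=\frac{A^pn}{m},\qquad \nu=\frac{(1+B)(n+\log(1/\delta))}{m}.
\]
The symbol $\Lambda$ denotes a factor $C\log^C(2nm(1+B))$, where $C$ depends only on $K$ and $L$ and may change between occurrences.

\begin{theorem}\label{thm:upper}
Let $\tau\le1$ and $\delta\in(0,1)$. In either setting, each of the following holds with probability at least $1-\delta$:
\begin{align}
R(\hat\theta)&\le R(\theta^*)+\Lambda\left(\tau^\beta+\nu+\alpha^{1/(4M)}\sqrt\tau+\sqrt{\alpha\nu}\right),\label{eq:mle}\\
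R(\tilde g)&\le R(\theta^*)+\Lambda\left(\tau^\beta+\nu\right).\label{eq:mix}
\end{align}
\end{theorem}

Table~\ref{tab:beta} lists some values of $\beta$. For instance, with one layer and fixed $K,\bar W,\bar b$, about $n\varepsilon^{-3/2}$ transactions give excess risk $\varepsilon$ in \eqref{eq:mix}. The bound \eqref{eq:old} asks for $n^2\varepsilon^{-2}$, and the contraction inequalities above ask for $n\varepsilon^{-2}$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
\toprule
&$K=2$&$K=3$&$K=4$&$K=5$&$K=6$\\
\midrule
$L=1$&2/3&2/3&2/3&2/3&2/3\\
$L\ge2$, default width&2/3&2/3&5/8&3/5&7/12\\
$L=2$, unrestricted widths&2/3&3/5&4/7&5/9&6/11\\
$L=3$, unrestricted widths&2/3&3/5&9/16&6/11&8/15\\
$L\ge5$, unrestricted widths&2/3&3/5&9/16&27/50&81/154\\
\bottomrule
\end{tabular}
\caption{The optimal exponent $\beta$ in the rate $(n/m)^\beta$.}\label{tab:beta}
\end{table}

The proof is in Appendix~\ref{app:upper}. Its main step is an entropy bound of order $n(A/\eta)^p$ for the outputs. We show that the order-$j$ interaction coefficients of a unit can be described to accuracy $\epsilon$ in a suitable $\ell_q$ norm with about $\epsilon^{-2}$ bits. A linear layer preserves this property. A ReLU turns interactions of order $t$ into interactions of order $j\ge t$, at the price of multiplying $q+2$ by $1+(j-t)/2$. This produces the product in \eqref{eq:wide}.

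For the total error of maximum likelihood, we obtain the following counterpart of Corollary~1 of \citet{wang}.

\begin{corollary}
If $\tau\le1$, then with probability at least $1-\delta$,
\[
\E_S\big[\KL(\mathcal P_S,g(S;\hat\theta))\big]\le2\alpha+\Lambda(\tau^\beta+\nu).
\]
\end{corollary}
\begin{proof}
The left side equals $\alpha+R(\hat\theta)-R(\theta^*)$. Since $\sqrt\tau=(\tau^\beta)^{1-1/(4M)}$, Young's inequality bounds the contribution of the last two terms of \eqref{eq:mle} by $\alpha+\Lambda(\tau^\beta+\nu)$.
\end{proof}

\subsection{Lower Bound}

An estimator is any map from the data to choice models. It need not return a network.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $K$ and $L$, with the following property. Consider either \eqref{eq:wide} with sufficiently wide hidden layers, or \eqref{eq:default}. Let $\bar b\ge0$, $\tau\le1$ and $n\le A^2m\le cn^3$. For every estimator $\hat g$ there is a distribution $\mathcal P$ with $|S|\le K$ and $\alpha=0$ such that
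\[
\E[R(\hat g)]-R(\theta^*)\ge c\,\tau^\beta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Integrating \eqref{eq:mix} over $\delta$ bounds the expected excess risk of $\tilde g$ by $\Lambda(\tau^\beta+(1+B)n/m)$. The second term is $O(\tau^\beta)$ if $\bar W$ and $\bar b$ are fixed, and also if $A\ge1$ and $B=O(A)$. In these cases the two theorems determine the minimax excess risk in $n$, $m$ and $A$, up to logarithms.

\section{Extensions and Discussions}

\subsection{Depth and Width}

With unrestricted widths, each added layer lowers $\beta$ until $L=K-1$, and from then on $M=(3/2)^{K-2}$. With the default width, $\beta$ stops changing at $L=2$. \citet{wang} recommend shallow networks of moderate width on the basis of their experiments. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, in the worst case, this choice can improve the exponent of the estimation error even when $A$ is held fixed.

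\subsection{Assortments of Arbitrary Size}

The constants in Theorem~\ref{thm:upper} depend on $K$. The next result has universal constants $C,c>0$ and allows $K=n$.

\begin{proposition}\label{prop:dense}
Let $V=A\sqrt{L+\log K}+\bar b\sum_{j=0}^{L-1}(j+1)\bar W^j$ and $\kappa=\min\{K,e^B\}$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
R(\hat\theta)\le R(\theta^*)+CV\sqrt{\kappa n/m}+3B\sqrt{\log(1/\delta)/m}.
\]
\item[(b)] Suppose that $K\ge1/c$, all $n_l\ge K$, and $\max\{A^2,A^{-2}\}\le m/(n\log K)\le cK^{3/2}/A^2$. Then every estimator has expected excess risk at least $cA\sqrt{n\log(K)/m}$ under some $\mathcal P$ with $|S|\le K$ and $\alpha=0$.
\end{enumerate}
\end{proposition}

The term $CV\sqrt{\kappa n/m}$ never exceeds a constant multiple of the first term of \eqref{eq:old}. For fixed $L,\bar W,\bar b$, both parts have order $\sqrt{n\log(K)/m}$. Some limit on assortment size is therefore necessary for an exponent above $1/2$. The proof is in Appendix~\ref{app:dense}.

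\section{Conclusion and Future Directions}

We have determined the minimax exponent of the GAsN for every fixed depth and assortment size. We leave two questions open.
\begin{itemize}
\item \textbf{Growing assortments.} We have not optimized the logarithms or the dependence of the constants on $K$, and we have not located the transition between Theorem~\ref{thm:upper} and Proposition~\ref{prop:dense}.
\item \textbf{Misspecified maximum likelihood.} We do not know whether the terms involving $\alpha$ in \eqref{eq:mle} are sharp for $\hat\theta$.
\end{itemize}

\appendix

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

In Appendices~\ref{app:upper} and~\ref{app:lower}, the constants $C,c$, those implicit in $\asymp$, and all indices $q$ depend only on $K$ and $L$.

\subsection{Two Covering Lemmas}

Both lemmas are classical in substance. The first is a weak form of the estimate of \citet{schutt}. The second is Maurey's sampling argument \citep{pisier} applied at several scales; compare \citet{carl}.

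\begin{lemma}\label{lem:round}
Let $q\ge2$ and $\epsilon\in(0,1]$. In dimension at most $(2n)^K$, an $\ell_q$ ball of radius $\epsilon$ is covered by $\exp(C\epsilon^{-2}\log(2n/\epsilon))$ balls of $\ell_\infty$ radius $\zeta=\epsilon^{1+2/q}$.
\end{lemma}
\begin{proof}
Center the ball at the origin and round each coordinate towards zero to a multiple of $\zeta$. At most $(\epsilon/\zeta)^q=\epsilon^{-2}$ coordinates remain nonzero, and each has at most $2/\epsilon$ possible values.
\end{proof}

\begin{definition}
A set of vectors is \emph{$q$-small} if its elements have $\ell_q$ norm at most $C$ and, for every $\epsilon\in(0,1]$, it is covered by $\exp(C\epsilon^{-2}\log^C(2n/\epsilon))$ balls of $\ell_q$ radius $\epsilon$.
\end{definition}

\begin{lemma}\label{lem:hull}
For $q\ge2$, the absolutely convex hull of a $q$-small set is $q$-small.
\end{lemma}
\begin{proof}
For i.i.d.\ vectors with $\|v_k\|_q\le\rho$, symmetrization and Khintchine's inequality give
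\begin{equation}\label{eq:type}
\E\Big\|\frac1N\sum_{k=1}^Nv_k-\E v_1\Big\|_q\le2\rho\sqrt{q/N}.
\end{equation}
Fix an integer $r\ge1$ and put $H=C\log^C(2^{r+1}n)$. Using covers of radii $1,2^{-1},\dots,2^{-r}$, write each element of the set, up to error $2^{-r}$, as $e_0+\dots+e_r$ with $e_s\in E_s$. Here $\log|E_s|\le4^sH$, and the elements of $E_s$ have norm at most $C2^{-s}$.

By \eqref{eq:type}, each point of the absolutely convex hull of $E_s$ is within $C2^{-r}$ of an average of $4^{r-s}$ elements of $\pm E_s\cup\{0\}$. Summing over $s$ gives a cover of the whole hull with radius $C(r+1)2^{-r}$ and logarithmic size at most $C(r+1)4^rH$. Take the least $r$ for which this radius is at most $\epsilon$.
\end{proof}

\subsection{Entropy of the Network}

Dividing $z_l$ by $\bar W^l$ gives a \emph{normalized} network. Its rows have $\ell_1$ norm at most one, and its pre-activations are bounded by $B/A$ in absolute value. Let $\mathcal H_l$ be the set of all layer-$l$ pre-activations of networks with row norms at most one, arbitrary widths and arbitrary biases.

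For a set function $f$, define the interaction coefficients
\[
\hat f(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(U),\qquad\text{so that}\qquad f(S)=\sum_{T\subseteq S}\hat f(T),
\]
and let $D_jf=(\hat f(T))_{|T|=j}$.

If $f$ is an input coordinate, an element $h$ of $\mathcal H_l$, or its positive part $h^+$, then $f$ has an \emph{influence vector}. By this we mean $\omega\in\R_+^n$ with $\|\omega\|_1\le1$ and $|f(S\cup\{a\})-f(S)|\le\omega_a$ for all $S$ and $a$. Indeed, inputs have one, the ReLU preserves it, and $\sum_kw_kf_k+b$ has the influence vector $\sum_k|w_k|\omega^{(k)}$. Pairing $U$ with $U\cup\{a\}$ in the definition of $\hat f$ gives
\begin{equation}\label{eq:infl}
|\hat f(T)|\le2^{|T|}\min_{a\in T}\omega_a\qquad(T\ne\emptyset).
\end{equation}
Since $\min_{a\in T}\omega_a^q\le\prod_{a\in T}\omega_a$ for $q\ge|T|$, we get
\begin{equation}\label{eq:bounded}
\|D_jf\|_q\le2^j\qquad(1\le j\le q).
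\end{equation}

For $l,j\ge1$ define
\[
q_l(j)=4\max\Big\{\prod_{r=1}^{l-1}\Big(1+\frac{k_r}2\Big):\ k_r\in\mathbb Z_{\ge0},\ \sum_rk_r\le j-1\Big\}-2 .
\]
The next lemma is the key step.

\begin{lemma}\label{lem:relu}
For $1\le l\le L$ and $1\le j\le K$, the set $D_j\mathcal H_l$ is $q_l(j)$-small.
\end{lemma}
\begin{proof}
We use induction on $l$. The set $D_1\mathcal H_1$ is the absolutely convex hull of the $n$ basis vectors, so it is $2$-small by Lemma~\ref{lem:hull}. For $j\ge2$ we have $D_j\mathcal H_1=\{0\}$.

Assume the claim for $l$, fix $j$, and write $q=q_{l+1}(j)$ and $q_t=q_l(t)$. By definition $q+2\ge(q_t+2)(1+(j-t)/2)$ for $1\le t\le j$, that is,
\begin{equation}\label{eq:q}
q-(j-t)-q_t\ge(j-t)\,q_t/2 .
\end{equation}
The case $t=1$ gives $q\ge2j$. The set $D_j\mathcal H_{l+1}$ is the absolutely convex hull of $\{D_j(h^+):h\in\mathcal H_l\}$, so it suffices to show that the latter set is $q$-small. It is bounded by \eqref{eq:bounded}.

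We may assume $|h(\emptyset)|\le1$. Otherwise $h$ has constant sign, because $|h(S)-h(\emptyset)|\le1$, and shifting $h(\emptyset)$ to the nearer of $\pm1$ leaves $D_j(h^+)$ unchanged. By the induction hypothesis and Lemma~\ref{lem:round}, these functions can be partitioned into $\exp(C\epsilon^{-2}\log^C(2n/\epsilon))$ cells such that the difference $\Delta=h-h'$ of two functions in one cell satisfies
\[
|\Delta(\emptyset)|\le\epsilon^2,\qquad\|D_t\Delta\|_{q_t}\le2\epsilon,\qquad\|D_t\Delta\|_\infty\le2\epsilon^{1+2/q_t}\qquad(1\le t\le j).
\]

Let $v=D_j(h^+)-D_j(h'^+)$, and let $\bar\omega$ be the sum of the influence vectors of $h$ and $h'$. Since the ReLU is $1$-Lipschitz,
\[
|v(T)|\le\sum_{U\subseteq T}|\Delta(U)|\le4^j\max_{U\subseteq T}|\hat\Delta(U)|.
\]
Also $|v(T)|\le2^j\bar\omega_a$ for each $a\in T$, by \eqref{eq:infl}. Combining these bounds at a maximizing $U$ gives
\[
|v(T)|^q\le4^{jq}\sum_{U\subseteq T}|\hat\Delta(U)|^{q-|T\setminus U|}\prod_{a\in T\setminus U}\bar\omega_a .
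\]
Sum over $T$ and use $\|\bar\omega\|_1\le2$ to obtain
\[
\|v\|_q^q\le C\sum_{t=0}^j\ \sum_{|U|=t}|\hat\Delta(U)|^{q-(j-t)} .
\]
The term $t=0$ is at most $\epsilon^{2(q-j)}\le\epsilon^q$. For $t\ge1$, the inner sum is at most
\[
(2\epsilon)^{q_t}\big(2\epsilon^{1+2/q_t}\big)^{q-(j-t)-q_t}
\le2^q\,\epsilon^{\,q-(j-t)+\frac2{q_t}(q-(j-t)-q_t)}\le2^q\epsilon^q,
\]
by \eqref{eq:q}. Thus the image of each cell has $\ell_q$ diameter at most $C\epsilon$, as required.
\end{proof}

We measure the distance between two networks by the largest difference between their outputs $z_{L,i}(S)$ over $i\in S$ and $|S|\le K$.

\begin{lemma}\label{lem:entropy}
In either setting, the logarithm of the covering number of $\Theta$ at radius $\eta>0$ is at most
\[
Cn\big(1+(A/\eta)^p\big)\log^C\big(2n(1+B/\eta)\big).
\]
\end{lemma}
\begin{proof}
Let $q=4M-2$, so that $p=2q/(q+2)$. Put $\zeta=c\min\{1,\eta/A\}$ and define $\epsilon$ by $\zeta=\epsilon^{1+2/q}$, so that $\epsilon^{-2}=\zeta^{-p}$. Let $H$ stand for quantities of the form $C\epsilon^{-2}\log^C(2n(1+B/\eta))$. It suffices to cover the normalized outputs at radius $C\zeta$ with $e^{nH}$ elements.

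\emph{Unrestricted widths.} Let $h_i$ be the $i$-th normalized pre-activation of the last layer. The function $f(T)=h_i(T\cup\{i\})$ belongs to $\mathcal H_L$, because the $i$-th input can be absorbed into the first-layer biases. Only its values for $|T|\le K-1$ matter. For $1\le j\le K-1$ we have $q_L(j)\le q$, so $D_j\mathcal H_L$ is $q$-small by Lemma~\ref{lem:relu}. By Lemma~\ref{lem:round} it has an $\ell_\infty$ cover of radius $\zeta$ and size $e^H$. Round $f(\emptyset)\in[-B/A,B/A]$ to precision $\zeta$ as well. These data determine every relevant value of $f$, and hence of $f^+$, to within $2^K\zeta$. Take the product of these covers over $i$.

\emph{Default width.} Now $q=\max\{2,K-1\}$, and we consider functions on sets of size at most $K$. Let $\mathcal E$ consist of the sums $e_1+e_2$ with
\[
\|e_1\|_\infty\le\zeta,\qquad\sum_{S\ni i}|e_2(S)|^q\le\epsilon^q\quad\text{for every product }i.
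\]
This set is convex and symmetric, and it contains $f$ whenever $|f|\le|e|$ pointwise for some $e\in\mathcal E$.

Let $\|f\|_*$ be the largest of the seminorms $\|D_jf\|_q$, $1\le j<K$, and $(\sum_{T\ni i,\,|T|=K}|\hat f(T)|^q)^{1/q}$, $1\le i\le n$. Every input and every unit has $\|f\|_*\le2^K$. For the first seminorms this is \eqref{eq:bounded}. For the others, apply the same argument to $T\setminus\{i\}$.

Fix the first $l-1$ layers. Up to its bias, a pre-activation in layer $l$ is an absolutely convex combination of $n$ fixed functions. Approximate it by an average of $N$ independent samples. By \eqref{eq:type}, McDiarmid's inequality and a union bound over at most $2n$ seminorms, some such average has error at most $C\sqrt{\log(2n)/N}$ in $\|\cdot\|_*$. There are at most $(2n+1)^N$ averages, and we take $N=\lceil C\epsilon^{-2}\log(2n)\rceil$.

Next apply Lemma~\ref{lem:round} to $D_1,\dots,D_{K-1}$, and round the value at $\emptyset$ to precision $\zeta$. This partitions the admissible pairs of a row and a bias into $e^H$ cells. The difference $\Delta$ of two pre-activations from one cell lies in $C\mathcal E$, as the decomposition
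\[
\Delta(S)=\sum_{T\subseteq S,\ |T|<K}\hat\Delta(T)+\mathbf 1\{|S|=K\}\,\hat\Delta(S)
\]
shows. Choose one representative pair in each cell.

Given a network, go through its layers in order. Replace each row and bias by the representative of its cell, in the partition determined by the layers already replaced. At most $e^{nLH}$ networks can result. By induction and the properties of $\mathcal E$, the error of every unit in layer $l$ lies in $lC\mathcal E$. On assortments containing $i$, the error of output $i$ is thus the sum of a function bounded by $C\zeta$ and a vector of $\ell_q$ norm at most $C\epsilon$. Lemma~\ref{lem:round}, rescaled by $C$, covers these vectors at $\ell_\infty$ radius $C\zeta$ with $e^H$ elements for each $i$.
\end{proof}

\subsection{From Entropy to Risk}

Write $P$ and $P_m$ for the population and empirical means of functions of $(i,S)$. Let $\psi(x)=\log\cosh(x/2)$. This function is even, convex and $\frac12$-Lipschitz, and
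\begin{equation}\label{eq:psi}
\psi(x+y)\le2\psi(x)+2\psi(y),\qquad x^2\le C(1+|x|)\psi(x),\qquad2\psi(x)\le x+e^{-x}-1 .
\end{equation}
The first inequality follows from convexity and $\cosh2u\le\cosh^4u$. The second holds because $\psi(x)\asymp\min\{x^2,|x|\}$. The third follows from $\psi(x)=x/2+\log((1+e^{-x})/2)$.

Put
\[
\Phi(r)=\tau^\beta+\nu+r^{1/(4M)}\sqrt\tau+\sqrt{(\tau+\nu)r}.
\]
This function is increasing and subadditive. Since $\sqrt\tau=(\tau^\beta)^{1-1/(4M)}$ and $\tau\le\tau^\beta$, Young's inequality gives, with a larger $\Lambda$ on the right,
\begin{equation}\label{eq:young}
\Lambda\Phi(r)\le r/12+\Lambda(\tau^\beta+\nu)\qquad(r\ge0).
\end{equation}

\begin{lemma}\label{lem:dev}
Let $\tau\le1$. Let $\mathcal F$ be a class of functions bounded by $4B$ in absolute value, whose sup-norm entropy at each radius $\eta\ge1/(2m)$ is at most $\Lambda n(1+(A/\eta)^p)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $(P-P_m)f\le\Lambda\Phi(P\psi(f))$.
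\end{lemma}
\begin{proof}
Fix $r\ge1/m$ and let $\mathcal F_r=\{f\in\mathcal F:P\psi(f)\le r\}$. Set $\eta_s=2^s\max\{\tau^\beta,1/m\}$, and let $J$ be the least integer with $\eta_J\ge4(1+B)$. For $f\in\mathcal F_r$ and $0\le s<J$, let $f_s$ be an approximation of $f$ from a smallest $\eta_s$-net contained in $\mathcal F_r$. Put $f_J=0$. Then
\[
(P-P_m)f\le2\eta_0+\sum_{s<J}(P-P_m)(f_s-f_{s+1}).
\]
With $\eta=\eta_s$, the increment $f_s-f_{s+1}$ is bounded by $3\eta$. By \eqref{eq:psi}, its second moment is at most $v=C\min\{\eta^2,(1+\eta)r\}$.

Apply Bernstein's inequality with a union bound over all increments, all $s$, and all $r\in\{2^k/m:k\ge0\}$ up to $4(1+B)$. With probability at least $1-\delta$, each increment deviates by at most $\sqrt{vx}+\eta x$, where
\[
x=\Lambda\Big(\tau\eta^{-p}+\frac{n+\log(1/\delta)}m\Big).
\]
Because $\eta\le4(1+B)$, the second summand of $x$ contributes at most $\Lambda(\sqrt{\nu r}+\nu)$. For the first summand, recall that $1\le p<2$ and $\eta\ge\tau^\beta$. Hence $\tau\eta^{1-p}\le(\tau^\beta)^{2-p/2}\le\tau^\beta$. Also $v\eta^{-p}$ is at most $Cr^{1-p/2}=Cr^{1/(2M)}$ if $\eta\le1$, and at most $Cr$ if $\eta>1$.

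Thus each increment contributes at most $\Lambda\Phi(r)$, and $J\le\Lambda$. For a given $f$, use the least grid value $r\ge P\psi(f)$. It satisfies $r\le2P\psi(f)+1/m$, and $\Phi(1/m)\le C(\tau^\beta+\nu)$.
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:upper}}
\begin{proof}
Let $\ell_g=-\log g_i(S)$. Write $\ell^*,\hat\ell,\tilde\ell$ for the losses of $\theta^*,\hat\theta,\tilde g$. Changing the outputs by at most $\eta$ changes the loss by at most $2\eta$. By Lemma~\ref{lem:entropy}, we may therefore apply Lemma~\ref{lem:dev} to $\{\ell_{g(\cdot;\theta)}-\ell^*:\theta\in\Theta\}$.

\emph{Maximum likelihood.} Let $E=R(\hat\theta)-R(\theta^*)$ and $a_\theta=\log(\mathcal P_S(i)/g_i(S;\theta))$. Since $Pe^{-a_\theta}\le1$, \eqref{eq:psi} gives $2P\psi(a_\theta)\le Pa_\theta$. Therefore
\[
P\psi(\hat\ell-\ell^*)=P\psi(a_{\hat\theta}-a_{\theta^*})\le Pa_{\hat\theta}+Pa_{\theta^*}=2\alpha+E .
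\]
As $P_m(\hat\ell-\ell^*)\le0$, Lemma~\ref{lem:dev} yields $E\le\Lambda\Phi(2\alpha)+\Lambda\Phi(E)$. By \eqref{eq:young}, $E\le\Lambda\Phi(\alpha)$. Finally $\alpha\le\log K$ implies $\sqrt\alpha\le C\alpha^{1/(4M)}$, which proves \eqref{eq:mle}.

\emph{Two networks.} For any two positive choice models,
\[
\ell_{(g+g')/2}=\tfrac12(\ell_g+\ell_{g'})-\psi(\ell_g-\ell_{g'}).
\]
Let $f=\tilde\ell-\ell^*$. The set \eqref{eq:star} contains the midpoints of $g(\cdot;\hat\theta)$ with $g(\cdot;\theta^*)$ and with $\tilde g$. Comparing $\tilde g$ with these midpoints and using $P_m\hat\ell\le P_m\ell^*$, we get
\[
P_m\psi(\hat\ell-\ell^*)\le-P_mf,\qquad P_m\psi(\hat\ell-\tilde\ell)\le-\tfrac12P_mf .
\]
By \eqref{eq:psi}, $P_m\psi(f)\le-3P_mf$. So $F=f+\psi(f)/3$ satisfies $P_mF\le0$.

Consider all functions formed like $F$ from a mixture of any two networks with weight $\lambda\in[0,1/2]$. They are bounded by $4B$. The loss of such a mixture is $2$-Lipschitz in the outputs of the two networks, $1$-Lipschitz in $\log\lambda$, and within $2\lambda e^{2B}$ of its value at $\lambda=0$. Discretizing $\lambda$ therefore adds only $C\log(2+(1+B)/\eta)$ to the entropy at radius $\eta$, and Lemma~\ref{lem:dev} applies to this class.

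Let $r=P\psi(f)$. Since $|F|\le2|f|$, we have $P\psi(F)\le4r$. Hence, by \eqref{eq:young},
\[
R(\tilde g)-R(\theta^*)=PF-r/3\le\Lambda\Phi(4r)-r/3\le\Lambda(\tau^\beta+\nu).\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We begin with a form of Assouad's method \citep[Chapter~2]{tsybakov}.

\begin{lemma}\label{lem:assouad}
Take $N$ distinct assortments of size $s\ge2$, each with $t$ marked products, and let $\eta\in(0,1]$ satisfy $m\eta^2\le Nt$. Suppose that every assignment of outputs in $\{0,\eta\}$ to the $Nt$ marked pairs $(i,S)$, with output $0$ for the other offered products, is realized by some $\theta\in\Theta$. Then every estimator has expected excess risk at least $c\eta^2t/s$ under some $\mathcal P$ that is supported on these assortments and has $\alpha=0$. Here $c$ is universal.
\end{lemma}
\begin{proof}
Draw the assignment uniformly at random, let $S$ be uniform on the $N$ assortments, and generate choices from the corresponding network. Since $\KL$ dominates the squared Hellinger distance, the excess risk of $\hat g$ is at least
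\[
\frac1N\sum_{(i,S)\text{ marked}}\Big(\sqrt{\mathcal P_S(i)}-\sqrt{\hat g_i(S)}\Big)^2 .
\]
Fix a marked pair and the rest of the assignment. As its output moves from $0$ to $\eta$, the probability $\pi=\mathcal P_S(i)$ has derivative $\pi(1-\pi)$ and satisfies $1/(es)\le\pi\le\min\{e/s,e/(1+e)\}$. Hence $\sqrt\pi$ changes by at least $c\eta/\sqrt s$.

The two laws $Q,Q'$ of the data satisfy $\KL(Q,Q')\le em\eta^2/(2sN)\le e/2$. By the Bretagnolle--Huber inequality, $\sum\min\{Q,Q'\}\ge\frac12e^{-\KL(Q,Q')}\ge c$. So each summand above has expectation at least $c\eta^2/s$, and there are $Nt$ summands.
\end{proof}

\begin{definition}
A family $X$ of sets of products, all of the same size, is \emph{$(l,\gamma)$-free} if every function $X\to[-\gamma,\gamma]$ is a layer-$l$ pre-activation of a network that has zero biases, has row norms at most one, and reads only the products occurring in $X$.
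\end{definition}

\begin{lemma}\label{lem:free}
In either setting, for every $\gamma\in(0,c]$ there is an $(L,\gamma)$-free family $X$ of nonempty sets of size at most $K-1$, with $|X|\asymp\gamma^{-p}$. In the setting \eqref{eq:default}, the same hidden layers, of width at most $C|X|$, serve for all functions.
\end{lemma}
\begin{proof}
We consider only networks with zero biases and row norms at most one. Their layer-$l$ pre-activations form a symmetric convex set, since hidden layers can be placed side by side. Inputs and units are nonnegative, so they can be copied unchanged to later layers.

\emph{Products of signs.} Let $v_1,\dots,v_r$ be $\pm1$-valued functions, with $r\le K$. Suppose that all $\gamma v_j$ and the constant $\gamma$ are layer-$l$ pre-activations. The product $\prod_jv_j$ is a function of $t=\sum_jv_j$. It is therefore a linear combination of the $r+1$ functions $(t-t_0)^+$, $t_0=-r-2,-r,\dots,r-2$, with coefficients depending only on $r$. Each $\gamma(t-t_0)/(2r+2)$ is a layer-$l$ pre-activation. So $c\gamma\prod_jv_j$ is a layer-$(l+1)$ pre-activation that uses $r+1$ units of layer $l$.

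\emph{Unrestricted widths.} A family of $d$ singletons is $(1,1/d)$-free. Suppose $X$ is $(l,\gamma)$-free with $\gamma\le1$, and let $0\le k\le K-2$. Take $k$ new disjoint groups of $N=\lceil1/\gamma\rceil$ products. Let $X'$ consist of the sets $x\cup\{a_1,\dots,a_k\}$ with $x\in X$ and $a_j$ in the $j$-th group.

Let $u$ be a sign function on $X$, and let $w_j$ be a sign function on the $j$-th group. On $X'$, the functions $\gamma u(x)/2$, $\gamma w_j(a_j)/2$ and $\gamma/2$ are layer-$l$ pre-activations. Hence $c\gamma\,u(x)\prod_jw_j(a_j)$ is a layer-$(l+1)$ pre-activation.

For independent uniform signs, Khintchine's inequality gives $\E|\sum_{a=1}^Nw(a)\xi_a|\ge\|\xi\|_1/\sqrt{2N}$. Applying this once for each group, we find for every $\xi\in\R^{X'}$ that
\[
\max_{u,w}\sum_{x,a}\xi(x,a)\,u(x)\prod_jw_j(a_j)\ \ge\ \sum_x\E_w\Big|\sum_a\xi(x,a)\prod_jw_j(a_j)\Big|\ \ge\ (2N)^{-k/2}\|\xi\|_1 .
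\]
By separation, the convex hull of these sign products contains the cube of radius $(2N)^{-k/2}$. Thus $X'$ is $(l+1,\gamma')$-free with $\gamma'=c\gamma N^{-k/2}$, and
\[
\gamma'\asymp\gamma^{1+k/2},\qquad|X'|\gamma'^2\asymp|X|\gamma^2 .
\]
Start from the singletons and perform this step with a maximizing sequence $k_1,\dots,k_{L-1}$ in \eqref{eq:wide}. The final family has $\gamma\asymp d^{-M}$ and $|X|\gamma^2\asymp1/d$, so $|X|\asymp\gamma^{-2+1/M}$.

\emph{Default width.} If $K\le3$, then $p=1$ and $d$ singletons suffice. Otherwise let $k=K-1$, let $d$ be a power of two, and let $X$ consist of the sets with one product $a_j$ from each of $k$ disjoint groups of size $d$. If $\chi$ is a row of a $d\times d$ Hadamard matrix, then $\chi(a_j)/d$ is a first-layer pre-activation, and so is $1/d$. Hence all $d^k$ functions $(c/d)\prod_j\chi_j(a_j)$ are obtained from $Kd^k$ fixed first-layer units, which we copy to layer $L-1$.

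The products $\prod_j\chi_j(a_j)$ form an orthonormal basis for the uniform measure on $X$. A function bounded by $\gamma$ has coefficients of $\ell_1$ norm at most $\gamma d^{k/2}$ in this basis. So $X$ is $(L,\gamma)$-free with $\gamma=cd^{-1-k/2}$, and $|X|=d^k\asymp\gamma^{-2k/(k+2)}=\gamma^{-p}$.

In both settings, for a prescribed $\gamma$ we take the largest admissible $d$ for which the construction gives a value at least $\gamma$.
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{thm:lower}}
\begin{proof}
For a small constant $c_1$, let
\[
\gamma=c_1\big(n/(A^2m)\big)^{1/(2+p)}\le c_1,\qquad\eta=A\gamma=c_1\tau^{\beta/2}\le1 .
\]
Take $X$ from Lemma~\ref{lem:free}. Then $m\eta^2=c_1^{2+p}n\gamma^{-p}\le n|X|/2$ if $c_1$ is small enough. Since $p<2$, we also have $|X|\le Cc_1^{-p}\sqrt{A^2m/n}$. If the constant in the hypothesis $A^2m\le cn^3$ is small enough, $X$ therefore involves at most $n/2$ products. In the setting \eqref{eq:default}, its hidden layers then also fit within width $n$.

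Form the assortments $x\cup\{i\}$, where $x\in X$ and $i$ is any remaining product, and mark $i$. There are at least $n|X|/2$ of them. Give the products occurring in $X$ zero output weights. After all weights are multiplied by $\bar W$, each of the other outputs can be any function $X\to\{0,\eta\}$, independently of the rest. Lemma~\ref{lem:assouad} gives the lower bound $c\eta^2/K$, which is of order $\tau^\beta$.
\end{proof}

\section{Proof for Proposition~\ref{prop:dense}}\label{app:dense}

Here all constants are universal, and $\sigma_k,\sigma_{kj}$ are independent uniform signs. We use two contraction inequalities.
\begin{itemize}
\item For $G$ convex and nondecreasing and a bounded set of vectors $t$, we have $\E G(\sup_t\sum_k\sigma_kt_k^+)\le\E G(\sup_t\sum_k\sigma_kt_k)$ \citep[inequality (4.20)]{ledoux}.
\item If real functions $f_k$ and vector functions $\phi_k$ satisfy $|f_k(\theta)-f_k(\theta')|\le\|\phi_k(\theta)-\phi_k(\theta')\|_2$, then $\E\sup_\theta\sum_k\sigma_kf_k(\theta)\le\sqrt2\,\E\sup_\theta\sum_{k,j}\sigma_{kj}\phi_{kj}(\theta)$ \citep[Theorem~3]{maurer}.
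\end{itemize}

\begin{proof}[Proof of (a)]
We use a moment version of the peeling argument of \citet{golowich}. Fix the data and weights $a\in\R_+^m$, and let $X_l=\sup_{\theta,i}|\sum_k\sigma_ka_kz_{l,i}(S_k)|$. For $r\ge2$, the first contraction inequality with $G(x)=(x^+)^r$, symmetry and Khintchine's inequality give
\[
\|X_l\|_{L_r}\le2^{1/r}\big(\bar W\|X_{l-1}\|_{L_r}+\bar b\sqrt r\,\|a\|_2\big).
\]
The numbers $v_i=\sum_{k:i\in S_k}a_k^2$ are at most $\|a\|_2^2$ and sum to at most $K\|a\|_2^2$. Hence
\[
\E X_0^r\le r^{r/2}\sum_iv_i^{r/2}\le Kr^{r/2}\|a\|_2^r .
\]
Use $r_j=\min\{(j+2)^2,L+2\}$ at layer $L-j$, and $r=L+2+\log K$ at the input. These exponents are nondecreasing in $j$ and satisfy $\sum_{j<L}1/r_j\le2$. Therefore $\E X_L\le CV\|a\|_2$.

For outputs in $[0,B]$, the gradient of $\log\sum_{j\in S}e^{z_j}$ is a probability vector with squared Euclidean norm at most $\min\{1,e^B/|S|\}$. So the loss on sample $k$ is $2$-Lipschitz in $(a_{kj}z_{L,j})_j$, where
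\[
a_{kj}=\mathbf 1\{j=i_k\}+\mathbf 1\{j\in S_k\}\min\{1,e^B/|S_k|\}^{1/2},\qquad\sum_ja_{kj}^2\le4\kappa .
\]
By the second contraction inequality and Cauchy--Schwarz, the Rademacher complexity of the loss class is at most $CVm^{-1}\sum_j\|a_{\cdot j}\|_2\le CV\sqrt{\kappa n/m}$.

The excess risk is at most $\sup_\theta(P-P_m)(\ell_{g(\cdot;\theta)}-\ell^*)$, and these loss differences lie in $[-2B,2B]$. Symmetrization and McDiarmid's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $d=\lceil(A^2m/(n\log K))^{1/2}\rceil$ and $r=\lfloor\frac14\log_2K\rfloor$. There is a list of $Cd$ vectors $u\in\{\pm1\}^d$ over which $|\langle u,\xi\rangle|$ has average at least $\|\xi\|_2/16$ for every $\xi$. Indeed, for uniform $u$ the event $|\langle u,\xi\rangle|\ge\|\xi\|_2/2$ has probability at least $3/16$, by the Paley--Zygmund inequality. These events form a class of VC dimension $O(d)$, so in some sample of size $Cd$ they all have frequency at least $1/8$.

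Assign a product to each pair $(u,w)$, with $u$ in the list and $w\in\{\pm1\}^r$. By the hypotheses this takes $Cd2^r\le K/2$ products. For $1\le x\le d$ and $1\le y\le r$, form the set of products with $u(x)w(y)=1$, which contains exactly half of them. On these sets $u(x)w(y)/2$ is a first-layer pre-activation, being half the difference of the inputs $(u,w)$ and $(u,-w)$. For every $\xi\in\R^{d\times r}$,
\[
\max_{u,w}\sum_{x,y}\xi_{xy}u(x)w(y)\ge\frac1{16}\sum_y\|\xi_{\cdot y}\|_2\ge\frac{\|\xi\|_1}{16\sqrt d}.
\]
By separation, the $dr$ sets are distinct and $(L,1/(32\sqrt d))$-free, with hidden layers that only copy the inputs.

Arrange at least $n/4$ of the remaining products in groups of size $\lfloor K/2\rfloor$. Join each of the $dr$ sets with each group, and mark the group. Every resulting assortment has size at most $K$, at least half of it is marked, and there are at least $ndr/4$ marked pairs. For a small constant $c_1$, the value $\eta=c_1A/\sqrt d$ satisfies $\eta\le1$ and $m\eta^2\le c_1^2dn\log K\le ndr/4$. After multiplying the weights by $\bar W$, Lemma~\ref{lem:assouad} gives a lower bound of order $\eta^2$, and hence of order $A\sqrt{n\log(K)/m}$.
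\end{proof}

\end{document}
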